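# The Price of Automatic Exploration: Natural Policy Gradient with a Value Baseline Takes Pentational Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case convergence time of on-policy stochastic natural policy gradient (NPG) with a state value baseline, when the initial state distribution is arbitrary. The existing guarantee assumes that every state can be a starting state. We show that this assumption can be dropped in every finite discounted MDP, for every constant learning rate. The time required, however, is *pentational*: to reach accuracy $\epsilon$, the tower function must be iterated $(1+o(1))\log(1/\epsilon)/\log(1/\gamma)$ times. In other words, **one sweep of value iteration costs one application of the tower function**. The lower bound holds with high probability on a deterministic two-action chain, from the uniform policy. The matching upper bound does not depend on reward gaps or transition probabilities, and it allows ties. It rests on a quantitative form of "automatic exploration": within $n$ visits to a state, every action is sampled $\Omega(\log^* n)$ times. With exploring starts, the worst-case time falls by exactly one level of the Ackermann hierarchy, to a single tower.

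## 1 Introduction

Natural policy gradient (NPG) [5] is fast when all states and actions can be updated in each iteration, either exactly [1] or through a simulator [2]. An on-policy method can update only what it samples. In that regime, NPG without a baseline converges to a sub-optimal policy with positive probability [4, 10]. Mei et al. [9] showed that subtracting the state value removes this failure. They call the mechanism *automatic exploration*, since the baseline keeps all actions in play without any bonus.

Their result concerns the exploration of actions. The exploration of states is supplied by an assumption of *exploring starts*, meaning that the initial distribution has full support. The resulting $O(1/t)$ rate also contains an unquantified random constant. We ask **how much exploration the baseline supplies, and how far into an MDP it carries on its own.**

Exploring starts are a standard assumption in policy gradient (PG) theory [1, 3], and chains with a distant reward are the standard obstacle to removing it [1, 3, 6, 7]. For exact updates with general state weights, Laroche and Tachet des Combes [7] characterize guaranteed optimality by the divergence of each state's cumulative weight. Li et al. [8] show that exact softmax PG can take time doubly exponential in the horizon. The closest stochastic result is by Robertson et al. [12], following [11]. They prove that REINFORCE samples every action infinitely often and converges in finite-horizon MDPs. These results do not cover the importance-weighted update of [9], whose steps are unbounded. We know of no previous guarantee for that update without exploring starts, and of no worst-case lower bound on its convergence time.

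Our contributions are as follows. **First**, we give a chain on which the algorithm needs pentational time. **Next**, we prove a matching upper bound for all finite MDPs. It uses two new tools: **(i)** a local version of the stochastic non-uniform Łojasiewicz (NŁ) inequality of [9], whose constant can be made arbitrarily large, and **(ii)** a finite-time lower bound on the number of samples of every action. **Finally**, we find the order of the number of visits to each state, and we determine what exploring starts save.

Section 2 states the two bounds. Section 3 explains them, and Section 4 concludes. All proofs are in the appendix.

## 2 On-policy Stochastic NPG from an Arbitrary Start

Consider an MDP with $S$ states, $K\ge2$ actions, transitions $\mathcal P$, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Let $d^\pi_s$ and $d^\pi_\mu$ be the normalized discounted state distributions from a state $s$ and from an **arbitrary** initial distribution $\mu$. The policy is
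$$\pi_t(a|s)=e^{\theta_t(s,a)}/W_t(s),\qquad W_t(s)=\textstyle\sum_b e^{\theta_t(s,b)}.$$
Write $V_t$, $Q_t$ and $A_t=Q_t-V_t$ for its value, action value and advantage functions, and put $u_t=d_\mu^{\pi_t}$. We study Algorithm 1 of [9], which uses exact values and a constant learning rate $\eta>0$.

**Update 1** (NPG with value baseline). Sample $s_t\sim u_t$ and $a_t\sim\pi_t(\cdot|s_t)$. Change only the sampled coordinate:
$$\theta_{t+1}(s_t,a_t)=\theta_t(s_t,a_t)+\eta\,\frac{A_t(s_t,a_t)}{\pi_t(a_t|s_t)}.$$

Every $V_t(s)$ is nondecreasing in $t$ [9, Lemma 3]. Let $N_t(s,a)$ and $N_t(s)$ count the samples of $(s,a)$ and of $s$ before time $t$. Their compensators are
$$U_t(s,a)=\sum_{k<t}u_k(s)\pi_k(a|s),\qquad U_t(s)=\sum_{k<t}u_k(s).$$
We call $U_t(s)$ the *local time* of $s$. Up to the learning rate, it is the cumulative weight of [7]. Summing the Bellman flow equation gives
$$U_t(x)=(1-\gamma)\mu(x)(t-1)+\gamma\sum_{s,a}\mathcal P(x|s,a)\,U_t(s,a).\tag{1}$$

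**Definition 1** (Towers and pentation). Let $\operatorname{tow}(0)=\operatorname{pen}(0)=1$ and
$$\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)},\qquad \operatorname{pen}(k+1)=\operatorname{tow}(\operatorname{pen}(k)).$$
Their inverses are $\log^*x=\min\{k\ge0:\operatorname{tow}(k)\ge x\}$ and $\log^{**}x=\min\{k\ge0:\operatorname{pen}(k)\ge x\}$.

For example, $\operatorname{pen}(4)$ is a tower of $65536$ twos. The letters $C,C_0,C_1,\dots$ denote absolute constants. We measure the size of a problem by
$$R=\max\{S,\ K,\ H,\ 1/\gamma,\ \eta,\ 1/\eta,\ \|\theta_1\|_\infty\}.$$

### 2.1 Pentational Time on a Chain

An action with negative advantage loses probability extremely fast when it is sampled.

**Lemma 1** (Suppression). *Let $\Delta>0$, $L\ge1$ and $\beta=\min\{1,\eta\Delta\}$. Suppose that $A_t(x,b)\le-\Delta$ and $W_t(x)\ge W_\tau(x)/L$ for $\tau\le t<\zeta$. Then, for these $t$ and all integers $l\ge0$,*
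$$N_t(x,b)-N_\tau(x,b)\ge\lceil 2L/\beta\rceil+l\quad\Longrightarrow\quad\pi_t(b|x)\le1/\operatorname{tow}(l).$$

We place such actions in series. The chain $\mathcal M_{k,i}$ has states $0,1,\dots,k+i$ and an absorbing state $\bot$ with reward zero. It starts at $k+i$.

- At state $0$, both actions pay $1$ and lead to $\bot$.
- At state $j\ge1$, the action *go* pays $0$ and leads to $j-1$.
- At state $j\ge1$, the action *quit* leads to $\bot$. It pays $0$ if $j\le k$, and $\gamma^{j}(\frac12-2^{-l-2})$ if $j=k+l$ with $l\ge1$.

Going is always optimal, and $V^*(\mu)=\gamma^{k+i}$.

**Theorem 1** (Lower bound). *For $M\ge2$ and $\delta\in(0,1)$ there is $k=O(\log(M/\delta))$ with the following property. Let $i\ge1$, $\gamma\in[1/M,1)$ and $\eta\in(0,M]$. With probability at least $1-\delta$, Update 1 on $\mathcal M_{k,i}$ from $\theta_1=0$ satisfies*
$$V^*(\mu)-V_t(\mu)\ge\gamma^{k+i}/2\qquad\text{for all }t\le\operatorname{pen}(i).$$

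With $\gamma=1-1/(k+i)$, the gap therefore stays at least $1/8$ for $\operatorname{pen}(S-O(1))$ iterations.

### 2.2 Global Convergence at the Matching Rate

The difficulty in the upper bound is that $Q_t(s,\cdot)$ keeps moving. Two nearly tied actions might overtake each other repeatedly, each time with a huge importance-weighted step, and so starve a third action. Meanwhile, the states that determine their values may be visited at vastly different rates.

The NŁ inequality of [9] is vacuous when $\min_s\mu(s)=0$. Our first tool replaces it. Instead of comparing $V_t(s)$ with $V^*(s)$, we compare it with its neighbors in the finite set
$$\mathcal D_s=\{V^\sigma(s):\sigma\text{ a deterministic stationary policy}\}.$$

**Lemma 2** (Local stochastic NŁ). *Given $\Lambda\ge1$, put*
$$c_1=SK(2H)^{S+1},\qquad\kappa=\frac1{c_1^2\Lambda(1+1/\eta)},\qquad c_2=\frac{(\kappa/H)^{2S+2}}{S^2K^2(H+1/\eta)}.$$
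*Suppose $v^-\le V_t(s)<v^+$, where $v^-,v^+$ are consecutive elements of $\mathcal D_s$. Let $\ell=v^+-V_t(s)$ and $G_t=V_{t+1}(s)-V_t(s)$. Let $\mathbb E_t$ denote expectation given the samples before time $t$. Then at least one of the following holds:*

**(a)** $\mathbb E_t[G_t]\ge c_2\,u_t(s)\,(V_t(s)-v^-)^2$;

**(b)** $\mathbb E_t[\min\{G_t,\ell\}]\ge\Lambda\,u_t(s)\,\ell^2$;

**(c)** *some pair $(x,b)$ has $A_t(x,b)\le-\kappa$ and $\ell\le c_1H\,d_s^{\pi_t}(x)\,\pi_t(b|x)$.*

The freedom to choose $\Lambda$ is essential. Over $n$ visits, case (b) lets competing logits grow by about $(\eta K/\Lambda)\log n$. For large $\Lambda$, this is too little to starve an action. Case (a) is transient, and Lemma 1 controls case (c). This leads to our second tool.

**Theorem 2** (Quantitative automatic exploration). *Fix a pair $(s,a)$, a time $t_0\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge t_0$,*
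$$N_t(s,a)-N_{t_0}(s,a)\ge\tfrac1{11}\big(\log^*U_t(s)-\log^*t_0\big)-e^{CR^3}-2\log(1/\delta).$$

By (1), samples of an action give local time to its successors. A Bellman induction in local time then yields the rate.

**Theorem 3** (Global convergence rate without exploring starts). *For every finite MDP and all $\mu,\theta_1,\eta$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$V^*(\mu)-V_t(\mu)\le 3H\,\gamma^{\,\log^{**}t-\log^{**}(R/\delta)-C}\qquad\text{for all }t\ge1.$$
*Moreover, almost surely, at every state $s$ reachable from $\mu$, all actions are sampled infinitely often and $V_t(s)\to V^*(s)$.*

**Corollary 1** (Worst-case time). *Fix $\gamma$, $\eta$ and $\delta<1/2$, and take $\theta_1=0$. Let $\mathcal T(\epsilon)$ be the least $t$ such that $\Pr(V^*(\mu)-V_t(\mu)\le\epsilon)\ge1-\delta$ for all $\mu$ and all MDPs with $S,K\le1/\epsilon$. Then*
$$\log^{**}\mathcal T(\epsilon)=(1+o(1))\,\frac{\log(1/\epsilon)}{\log(1/\gamma)}\qquad(\epsilon\to0).$$

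## 3 Understanding the Price of Automatic Exploration

### 3.1 What the Committal Rate Does Not See

The committal rate [10] measures how fast an action's probability approaches one when that action is sampled forever. With a value baseline, the other actions retain total probability $\Omega(1/n)$ after $n$ such samples [9, Lemma 8]. This suggests about $\log n$ exploratory samples.

That calculation never includes an exploratory sample. When an action with probability $p$ and advantage $-\Delta$ is drawn, its weight is multiplied by $e^{-\eta\Delta/p}$. If the wait for this sample was about $1/p$, the wait for the next is exponential in $1/p$. So the update commits slowly to the action it favors, but abandons the others very quickly. Only about $\log^*n$ of $n$ visits explore.

### 3.2 Each Sub-optimal Action Costs One $\log^*$

The effect compounds along paths. Define the *depth* of a reachable state as the least number of sub-optimal actions on a positive-probability path to it from the support of $\mu$.

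**Proposition 1** (Visit counts). *Suppose each reachable state has a unique optimal action. Almost surely, every state $s$ of depth $k$ satisfies*
$$N_t(s)=\Theta\big(\underbrace{\log^*\log^*\cdots\log^*}_{k\text{ times}}t\big),$$
*and $V^*(\mu)-V_t(\mu)=O(1/t)$. The implied constants may be random.*

The asymptotic $O(1/t)$ rate of [9] thus survives without exploring starts. Theorem 1 shows how long it can take to appear. Before the distant reward is learned, the chain behaves as though that reward had depth $i$.

### 3.3 What Exploring Starts Save

With exploring starts, all local times are proportional to $t$, so the compounding disappears. A single tower remains.

**Proposition 2** (One level of the hierarchy).

**(1)** *Let $\min_s\mu(s)>0$, $\epsilon,\delta\in(0,1)$ and $\bar R=\max\{R,1/\min_s\mu(s),1/\epsilon,1/\delta\}$. With probability at least $1-\delta$, we have $\|V^*-V_t\|_\infty\le\epsilon$ for all $t\ge\operatorname{tow}(\lceil e^{C\bar R^3}\rceil)$.*

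**(2)** *Fix $\eta$ and $\gamma$. For every even $K\ge4$ there are a one-state MDP and an initialization with $\|\theta_1\|_\infty=O(K\log K)$ such that, with probability at least $1/2$, $V^*-V_t\ge H/4$ for all $t\le\operatorname{tow}(K/2-1)$.*

## 4 Conclusion

The value baseline supplies enough exploration to solve every finite MDP from any start. It does so at the rate of $\log^*n$ exploratory samples in $n$ visits, and this makes the worst-case time pentational.

Several questions remain. *First*, our analysis uses exact values, as does the MDP result of [9]. Estimated values destroy monotonicity and require other methods. *Second*, with exploring starts, our bounds on the height of the tower are far apart. *Finally*, it would be useful to know how far the worst-case time falls when the importance weights of negative updates are clipped.

## References

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

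[2] A. Barua, S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.

[3] J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.

[4] W. Chung, V. Thomas, M. Machado, N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*, 2021.

[5] S. Kakade. A natural policy gradient. *NeurIPS*, 2001.

[6] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[7] R. Laroche, R. Tachet des Combes. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.

[8] G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.

[9] J. Mei, W. Chung, V. Thomas, B. Dai, C. Szepesvári, D. Schuurmans. The role of baselines in policy gradient optimization. *NeurIPS*, 2022. arXiv:2301.06276.

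[10] J. Mei, B. Dai, C. Xiao, C. Szepesvári, D. Schuurmans. Understanding the effect of stochasticity in policy optimization. *NeurIPS*, 2021.

[11] J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, D. Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.

[12] S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, J. Mei. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.

[13] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

# Appendix

Appendices A–C follow the order of the main text. Appendix D proves Lemmas 3–5, which use none of our other results.

Let $\mathcal F_t$ be generated by the samples before time $t$. For a stopping time $\tau$, we write $\mathbb E_\tau$ and $\Pr_\tau$ for conditioning on $\mathcal F_\tau$, on the event $\{\tau<\infty\}$. We use four standard facts.

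- *Performance difference* [6]: $V^{\pi'}(s)-V^\pi(s)=H\sum_xd_s^{\pi'}(x)\sum_b\pi'(b|x)A^\pi(x,b)$.
- *Compensation*: in the expectation of a nonnegative sum between stopping times, the term at time $t$ may be replaced by its $\mathbb E_t$-expectation.
- *Ville's inequality*: a nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.
- *Lévy's Borel–Cantelli lemma* [13, §12.15]: almost surely, $N_t(s,a)$ and $U_t(s,a)$ are either both bounded, or both diverge with ratio tending to $1$.

## A Proofs for the Lower Bound

**Proof of Lemma 1.** Put $q_t=Le^{\theta_t(x,b)}/W_\tau(x)$. Then $\pi_t(b|x)\le q_t$ and $q_\tau\le L$. Only samples of $(x,b)$ change $q$, and each replaces it by at most $qe^{-\beta/q}$.

While $q\ge\beta$, this is at most $q-\beta/2$, because $e^{-y}\le1-y/2$ on $[0,1]$. So after $\lceil2L/\beta\rceil$ samples, $w=\beta/q\ge1$. Each further sample replaces $w$ by at least $we^w\ge2^w$. ∎

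When $\tau,\zeta$ are stopping times, Lemma 1 and compensation give, for $n\ge1$,
$$\mathbb E_\tau\sum_{\tau\le t<\zeta}u_t(x)\pi_t(b|x)\,\mathbb 1\{\pi_t(b|x)>1/n\}\le 2L/\beta+1+\log^*n.\tag{2}$$

**Proof of Theorem 1.** Take $k\ge7$ and define
$$n_0=\Big(\frac3{2\gamma}\Big)^k\max\{1,1/\eta\},\qquad n_l=\operatorname{tow}(\lfloor\sqrt{n_{l-1}}\rfloor),\qquad\tau_l=\inf\{t:U_t(k+l)\ge n_l\}.$$
Since $n_0\ge16/\gamma$, we have $n_l\ge n_{l-1}^2\ge(4/\gamma)n_{l-1}$. Also $\sqrt{n_l}\ge\operatorname{pen}(l)+2$ by induction, because $2^{2^y}\ge(y+2)^2$ for $y\ge2$.

**First part: states $1,\dots,k$.** Let $p_t(j)=\pi_t(\text{go}|j)$ and $x_t(j)=\theta_t(j,\text{go})-\theta_t(j,\text{quit})$. For $1\le j\le k$,
$$D_t(j):=Q_t(j,\text{go})-Q_t(j,\text{quit})=\gamma^j\prod_{1\le h<j}p_t(h)>0.$$
So $x_t(j)$ is nondecreasing. Its expected increment is
$$\eta\,u_t(j)D_t(j)=\eta\,\gamma^ku_t(k)\prod_{1\le h\le k,\ h\ne j}p_t(h).$$

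Let $X_t=\sum_{j=1}^kx_t(j)$ and $\zeta=\inf\{t:X_t>1\}$. Since $p_t(j)\le e^{x_t(j)/2}/2$, for $t<\zeta$ we have
$$V_t(k)\le\gamma^k/4,\qquad\mathbb E_t[X_{t+1}-X_t]\le4k\eta(\gamma/2)^ku_t(k).$$
The local time of $k$ before $\tau_0$ is at most $2n_0$. Markov's inequality therefore gives
$$\Pr(\zeta<\tau_0)\le8kM(3/4)^k.$$

**Second part: states $k+l$ with $1\le l\le i$.** For $t<\zeta$, induction on $l$ shows that $V_t(k+l)\le\gamma^{k+l}(\frac12-2^{-l-2})$ and
$$Q_t(k+l,\text{quit})-Q_t(k+l,\text{go})\ge\gamma^{k+l}2^{-l-2}.$$
Before $\zeta$, the logit of quit therefore never decreases, and that of go never increases. Hence $W_t(k+l)\ge W_1(k+l)/2$ and $A_t(k+l,\text{go})\le-\gamma^{k+l}2^{-l-3}$.

Thus (2) applies with $L=2$ and a value $\beta_l$ satisfying $1/\beta_l\le8(2/\gamma)^l(2/3)^kn_0$. Before $\tau_l$, the times with $p_t(k+l)\le1/n_l$ add at most $2$ to $U(k+l,\text{go})$. So
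$$\mathbb E\,U_{\zeta\wedge\tau_l}(k+l,\text{go})\le4/\beta_l+\sqrt{n_{l-1}}+3.$$
By (1), $U_t(k+l-1)=\gamma U_t(k+l,\text{go})$. Markov's inequality and $n_{l-1}\ge(4/\gamma)^{l-1}n_0$ now give
$$\Pr(\tau_{l-1}\le\zeta<\tau_l)\le\frac{4/\beta_l+\sqrt{n_{l-1}}+3}{n_{l-1}}\le2^{1-l}\big(64M(2/3)^k+4(2/3)^{k/2}\big).$$

Summing the two parts, $\Pr(\zeta<\tau_i)\le\delta$ for some $k=O(\log(M/\delta))$. On the complement, $\zeta\ge\tau_i>n_i\ge\operatorname{pen}(i)$. Finally, $V_t(k+i)\le\gamma^{k+i}/2$ for all $t<\zeta$. ∎

## B Proofs for Global Convergence

**Proof of Lemma 2.** Write $\pi=\pi_t$, $A=A_t$ and $z(x,b)=d_s^\pi(x)\pi(b|x)|A(x,b)|$. We first show that, for any pair $(x,b)$ and any $0\le y\le z(x,b)$,
$$\mathbb E_t[\min\{G_t,y\}]\ge\frac{u_t(s)\,y^2}{\pi(b|x)/\eta+|A(x,b)|}.\tag{3}$$
We may assume $y>0$. By Lemma 4(1), the pair is sampled with probability at least $u_t(s)y/|A(x,b)|$. In that event, Lemma 3 gives
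$$G_t\ge\frac{y\,|A(x,b)|}{\pi(b|x)/\eta+|A(x,b)|}.$$
The right side is at most $y$, and $G_t\ge0$ always. This proves (3).

Call $(x,b)$ *heavy* if $\pi(b|x)\ge\kappa$, and *light* otherwise. The light actions at a state have total probability at most $K\kappa\le1/2$.

**First case.** Some deterministic policy $\sigma$ that uses only heavy actions has $V^\sigma(s)\le v^-$. Since $\sigma\le\pi/\kappa$ entrywise, performance difference and Lemma 4(2) give
$$V_t(s)-v^-\le H\sum_xd_s^\sigma(x)|A(x,\sigma(x))|\le(H/\kappa)^{S+1}\sum_{x,b}z(x,b).$$
Applying (3) to the largest of the $SK$ terms gives (a).

**Second case.** Otherwise, every such $\sigma$ has $V^\sigma(s)\ge v^+$. Let $\tilde\pi\le2\pi$ be $\pi$ conditioned on the heavy actions. In the MDP restricted to heavy actions, a deterministic policy attains the minimum value. Hence $V^{\tilde\pi}(s)\ge v^+$.

Because $\sum_b\pi(b|x)A(x,b)=0$,
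$$\sum_b\tilde\pi(b|x)A(x,b)\le2\sum_{b\text{ light},\ A(x,b)<0}\pi(b|x)|A(x,b)|.$$
By performance difference and Lemma 4(2), $\ell\le(2H)^{S+1}\sum z(x,b)$, where the sum is over light pairs with negative advantage. One of these pairs has $z(x,b)\ge\ell/c_1$. If its advantage is at most $-\kappa$, then (c) holds, since $|A|\le H$. If not, (3) with $y=\ell/c_1$ gives (b). ∎

**Proof of Theorem 2.** Abbreviate $u_t(s),U_t(s),V_t(s),N_t(s,a)$ to $u_t,U_t,V_t,N_t$. Use Lemma 2 with $\Lambda=200K\max\{1,\eta\}$. With $\lambda$ from Lemma 5, put $L=(10S)^{1/\lambda}$ and $\beta=\min\{1,\eta\kappa/3\}$. All of $c_1,1/c_2,1/\kappa,L,1/\beta$ are $e^{O(R^3)}$.

We divide local time into windows. Let
$$m_i=\operatorname{tow}(2i),\qquad T_i=\inf\{t:U_t\ge m_i\}.$$
Then $m_{i+1}=2^{2^{m_i}}$ and $\sum_{t<T_i}u_t\le m_i+1$. Let $i_0$ be the least index with $m_{i_0}\ge\max\{t_0,e^{C_0R^3}/\delta\}$, where $C_0$ is large. We consider only $i\ge i_0$, so $T_i\ge t_0$.

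Call $i$ *tame* if $T_i<\infty$ and $\pi_{T_i}(a|s)\ge e^{-m_i^2}$. An update at $s$ changes $\log\pi_t(a|s)$ by at most $\eta H/\pi_t(a_t|s)$. The expected sum of these changes before $T_i$ is at most $\eta HK(m_i+1)$. Also $-\log\pi_1(a|s)\le3R$. By Markov's inequality,
$$\Pr(\text{some }i\ge i_0\text{ has }T_i<\infty\text{ and is not tame})\le\sum_{i\ge i_0}3R^3/m_i\le\delta/2.\tag{4}$$

We make two claims. The first says that $a$ is likely to be sampled if $V_t$ stays just below a ceiling.

**Claim 1.** *Put $\tau=T_i$ and $n=m_{i+1}$, and work on an $\mathcal F_\tau$-event on which $i$ is tame. Let $\bar v\le V_\tau+H$ be $\mathcal F_\tau$-measurable. Let $\zeta>\tau$ be a stopping time with $V_t\le\bar v$ and $N_t=N_\tau$ for $\tau\le t<\zeta$. If*
$$\mathbb E_\tau\sum_{\tau\le t<\zeta\wedge T_{i+1}}u_t(\bar v-V_t)\le\frac{\log n}{100\eta K},\tag{5}$$
*then $\Pr_\tau(T_{i+1}<\zeta)\le1/5$.*

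*Proof of Claim 1.* Put $y_t=\bar v-V_t+1/n$ and
$$Y=\sum_{\tau\le t<\zeta\wedge T_{i+1}}\mathbb 1\{s_t=s\}\frac{2\eta y_t}{\pi_t(a_t|s)}.$$
Compensation and (5) give $\mathbb E_\tau Y\le\frac1{50}\log n+4\eta K\le\frac1{40}\log n$. So $\Pr_\tau(Y>\frac14\log n)\le1/10$.

Suppose that $T_{i+1}<\zeta$ and $Y\le\frac14\log n$. Consider an update at $s$ at a time $\tau\le t<T_{i+1}$, and put $\phi_t=\log(W_{t+1}(s)/W_t(s))$.

- If $A_t(s,a_t)\le2y_t$, then $\phi_t\le2\eta y_t/\pi_t(a_t|s)$.
- If $A_t(s,a_t)>2y_t$, Lemma 3 gives $2y_t(1-e^{-\phi_t})\le y_t-y_{t+1}$. Hence $e^{-\phi_t}\ge\frac12(1+y_{t+1}/y_t)\ge\sqrt{y_{t+1}/y_t}$.

On $[\tau,T_{i+1}]$, the sequence $y_t$ is nonincreasing and lies in $[1/n,H+1/n]$. Therefore
$$W_t(s)\le W_\tau(s)\,n^{1/4}\sqrt{1+Hn}$$
throughout the window. The logit of $a$ has not changed, so
$$\sum_{\tau\le t<T_{i+1}}u_t\pi_t(a|s)\ge\frac{(n-m_i-1)\,e^{-m_i^2}}{n^{1/4}\sqrt{1+Hn}}\ge10.$$

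On every path, $(s,a)$ is sampled at most once in $[\tau,\zeta)$. Thus $\mathbb E_\tau\sum_{\tau\le t<\zeta}u_t\pi_t(a|s)\le1$, and the event just considered has probability at most $1/10$. This proves Claim 1.

For the second claim, define the counter
$$\Phi_t=N_t+\#\{v\in\mathcal D_s:v\le V_t\}+\sum_x\lfloor3V_t(x)/\kappa\rfloor.$$
Each of its terms is a nondecreasing integer. The last two total at most $B=K^S+3SH/\kappa=e^{O(R^3)}$. Call $i$ *idle* if $i$ and $i+1$ are tame, $T_{i+2}<\infty$, and $\Phi_{T_{i+2}}=\Phi_{T_i}$.

**Claim 2.** $\Pr_{T_i}(i\text{ is idle})\le1/2$.

*Proof of Claim 2.* Put $m=m_{i+1}$. We split the idle event into two cases.

**First case: $V_{T_{i+1}}\le V_{T_i}+1/m$.** Apply Claim 1 to window $i$ with $\bar v=V_{T_i}+1/m$. Let $\zeta$ be the first time after $T_i$ at which $V_t>\bar v$ or $N_t>N_{T_i}$. The sum in (5) is at most $2$, so (5) holds. This case has probability at most $1/5$.

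**Second case: $V_{T_{i+1}}>V_{T_i}+1/m$.** Put $\tau=T_{i+1}$ and $n=m_{i+2}$. Work on the $\mathcal F_\tau$-event that this case occurs, $i+1$ is tame and $\Phi_\tau=\Phi_{T_i}$.

Let $v^-\le V_{T_i}<v^+$ be consecutive elements of $\mathcal D_s$. They exist because $\min\mathcal D_s\le V_{T_i}<V_\tau\le\max\mathcal D_s$. Let $\zeta$ be the first time after $\tau$ at which $\Phi_t>\Phi_\tau$, or $W_t(x)<W_\tau(x)/L$ for some $x$. For $\tau\le t<\zeta$, the counter is constant, so
$$v^-+1/m\le V_t<v^+,\qquad|A_t(x,b)-A_\tau(x,b)|<\kappa/3\quad\text{for all }(x,b).$$
The second bound holds because the increments of $Q$ and of $V$ both lie in $[0,\kappa/3)$.

We verify (5) for window $i+1$ with $\bar v=v^+$. Put $\ell_t=v^+-V_t$. We bound the expected sum of $u_t\ell_t$ over $\tau\le t<\zeta\wedge T_{i+2}$ separately for the three cases of Lemma 2.

*Times of type (a).* Here $u_t\ell_t\le Hm^2\,\mathbb E_t[G_t]/c_2$. Since $\sum_tG_t\le H$, these times contribute at most $H^2m^2/c_2$.

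*Times of type (b).* Those with $\ell_t<1/n$ contribute at most $2$. At the others,
$$u_t\ell_t\le\Lambda^{-1}\,\mathbb E_t[\min\{G_t/\ell_t,1\}].$$
The times in our range with $\ell_t\ge1/n$, of any type, form an interval. At each of them except the last, $G_t/\ell_t\le\log(\ell_t/\ell_{t+1})$. So the sum of $\min\{G_t/\ell_t,1\}$ over this interval is at most $1+\log(Hn)$. Type (b) contributes at most $2+(1+\log(Hn))/\Lambda$.

*Times of type (c).* The pair in (c) belongs to the $\mathcal F_\tau$-measurable set $\{(x,b):A_\tau(x,b)\le-2\kappa/3\}$. Every pair in this set has advantage at most $-\kappa/3$ on $[\tau,\zeta)$. By Lemma 4(1),
$$u_t\,d_s^{\pi_t}(x)\pi_t(b|x)\le u_t/n+u_t(x)\pi_t(b|x)\,\mathbb 1\{\pi_t(b|x)>1/n\}.$$
By (2), type (c) contributes at most $c_1HSK(3+2L/\beta+\log^*n)$.

Since $\log^*n\le m+2$, the three contributions total at most
$$\frac{\log n}{200\eta K}+e^{O(R^3)}m^2.$$
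As $\log n=2^m\log2$ and $m\ge e^{C_0R^3}$, this proves (5).

If $i$ is idle in this case, then either $T_{i+2}<\zeta$, or some $W_t(x)$ falls below $W_\tau(x)/L$. By Claim 1 and Lemma 5, these events have probabilities at most $1/5$ and $SL^{-\lambda}=1/10$. Adding the first case proves Claim 2.

To finish, let $I_l$ indicate that $i_0+2l$ is idle. It is $\mathcal F_{T_{i_0+2l+2}}$-measurable. By Claim 2 and $(1+e)/2\le e^{5/8}$, the process $\exp\sum_{l<k}(I_l-5/8)$ is a supermartingale. So, with probability at least $1-\delta/2$,
$$\sum_{l<k}I_l\le5k/8+\log(2/\delta)\qquad\text{for all }k.$$
Outside the event in (4), each completed pair of windows that is not idle increases $\Phi$. Hence, with probability at least $1-\delta$,
$$N_t-N_{t_0}\ge3k/8-\log(2/\delta)-B\qquad\text{whenever }U_t\ge m_{i_0+2k}.$$
Take $k=\lfloor(\log^*U_t-2i_0-1)/4\rfloor$; the inequality is trivial if $k\le0$. The theorem follows from $3/32>1/11$ and
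$$2i_0\le\log^*t_0+\log_2(e^{C_0R^3}/\delta)+2.\qquad∎$$

**Proof of Theorem 3.** Fix an optimal action $a^*=a^*(s)$ at each state. The process $\exp(N_t(s,a^*)-(e-1)U_t(s,a^*))$ is a supermartingale. Together with Theorem 2, this shows that with probability at least $1-\delta$, for all $s$ and $t$,
$$\tfrac1{11}\log^*U_t(s)-e^{CR^3}-2\log\tfrac{2S}\delta\ \le\ N_t(s,a^*)\ \le\ 2U_t(s,a^*)+\log\tfrac{2S}\delta.\tag{6}$$
Work on this event. With $C_1$ large, define
$$n_0=\lceil e^{C_1R^3}/\delta\rceil,\qquad n_{j+1}=\operatorname{tow}(n_j^2),$$
$$\epsilon_j=\gamma^{j+1}2^{-j-2},\qquad e_0=H,\qquad e_{j+1}=\gamma e_j+2\epsilon_j.$$
Then $n_j\ge n_0^{j+1}$, $1/\epsilon_j\le(2R)^{j+2}$ and $e_j\le2H\gamma^j$.

**First part: induction in local time.** We show that, for all $s$ and $t$,
$$U_t(s)\ge n_j\quad\Longrightarrow\quad V^*(s)-V_t(s)\le e_j.\tag{7}$$
This is trivial for $j=0$. Assume it for $j$, and put
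$$k_j=\Big\lceil\frac{2SHn_j}{\gamma\epsilon_j}+\log\frac{2S}\delta\Big\rceil,\qquad k_j'=\Big\lfloor\frac{H(1+1/\eta)}{\epsilon_j^2}\Big\rfloor+1.$$

Suppose $N_t(s,a^*)\ge k_j$. By (6) and (1), every $x$ with $\mathcal P(x|s,a^*)\ge\epsilon_j/(SH)$ has $U_t(x)\ge n_j$. The other successors have total probability at most $\epsilon_j/H$. Therefore
$$Q_t(s,a^*)\ge V^*(s)-\gamma e_j-\epsilon_j.$$
By Lemma 3(3), one of the next $k_j'$ samples of $(s,a^*)$ has advantage at most $\epsilon_j$. Monotonicity then gives $V^*(s)-V_t(s)\le e_{j+1}$ whenever $N_t(s,a^*)\ge k_j+k_j'$.

If $U_t(s)\ge n_{j+1}$, then $\log^*U_t(s)\ge n_j^2$. For large $C_1$, the left side of (6) is then at least $k_j+k_j'$. This proves (7).

**Second part: global time.** Let $J=\log^{**}(n_0^2+1)$, so that $J\le\log^{**}(R/\delta)+C_2$. By induction, $\operatorname{pen}(J+j)\ge n_j^2+1$, because
$$\operatorname{tow}(n_j^2+1)=2^{n_{j+1}}\ge n_{j+1}^2+1.$$

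Let $t\ge\operatorname{pen}(J+j)$. By (1), each state with $\mu(s)\ge\gamma^j/S$ has $U_t(s)\ge\gamma^jn_j^2/(HS)\ge n_j$. The other states have total $\mu$-mass at most $\gamma^j$. Thus
$$V^*(\mu)-V_t(\mu)\le e_j+H\gamma^j\le3H\gamma^j.$$
Take $j=\log^{**}t-J-1$. If this is negative, the bound is trivial.

**Third part: almost sure convergence.** Let $\delta\to0$ in Theorem 2. Almost surely, $U_t(s)\to\infty$ implies $N_t(s,a)\to\infty$ for every $a$. Lévy's lemma then gives $U_t(s,a)\to\infty$. By (1), the local time of every reachable state diverges. Now (7), with $\delta\to0$, gives $V_t(s)\to V^*(s)$. ∎

**Proof of Corollary 1.** For the upper bound, apply Theorem 3 with $R=O(1/\epsilon)$. For the lower bound, apply Theorem 1 with the largest $i$ such that $\gamma^{k+i}/2>\epsilon$. That chain has $O(\log(1/\epsilon))$ states, and it shows that $\mathcal T(\epsilon)>\operatorname{pen}(i)$. ∎

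## C Proofs for Understanding the Price

**Proof of Proposition 1.** We consider only reachable states, and all statements hold almost surely. By Theorem 3, $Q_t\to Q^*$ and $V_t\to V^*$. Hence $\pi_t(a^*|s)\to1$ and $U_t(s,a^*)\sim U_t(s)$. Also $N_t(s,a)\sim U_t(s,a)$ by Lévy's lemma, and $\inf_tW_t(s)>0$ by Lemma 5.

Let $a$ be sub-optimal. By Lemma 1, there is a random integer $n'$ such that $N_t(s,a)\ge n'+l$ implies $\pi_t(a|s)\le1/\operatorname{tow}(l)$. Take $l=\log^*U_t(s)$, and split the sum defining $U_t(s,a)$ at sample number $n'+l$. The part up to that sample is at most $(1+o(1))l$, and the rest is at most $1$. With Theorem 2, this gives
$$U_t(s,a)=\Theta(\log^*U_t(s)).$$

Note that $\log^*(cy)=\log^*y+O(1)$ for fixed $c>0$. The lower bound on visits follows by applying (1) along a path that attains the depth.

For the upper bound, let $Y_k$ be the total local time of the states of depth at least $k$. For $k\ge1$, this set is entered only through sub-optimal actions at depth $k-1$. So (1) gives $Y_k\le\gamma Y_k+O(\log^*Y_{k-1})$. Since $Y_0\le t$, induction gives the upper bound.

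For the rate, let $s$ have depth zero. Eventually all sub-optimal actions at $s$ have negative advantage, and $A_t(s,a^*)\ge\Delta(1-\pi_t(a^*|s))$ for some $\Delta>0$. From then on, the odds $o_t=\pi_t(a^*|s)/(1-\pi_t(a^*|s))$ never decrease. Each sample of $a^*$ multiplies them by at least $e^{\eta\Delta/o_t}$, and so adds at least $\eta\Delta$.

There are $\Theta(t)$ such samples, so $A_t(s,a^*)\le H(1-\pi_t(a^*|s))=O(1/t)$. The optimal policy visits only states of depth zero, and performance difference completes the proof. ∎

**Proof of Proposition 2. First part.** Put
$$h=\lceil e^{C_3\bar R^3}\rceil,\qquad t_j=\operatorname{tow}(jh),\qquad J=\lceil H\log(2H/\epsilon)\rceil,\qquad\epsilon'=\epsilon/(2H).$$
By (1), $U_t(s)\ge(t-1)/\bar R^2$, so $\log^*U_{t_{j+1}}(s)-\log^*t_j\ge h-1$.

Apply Theorem 2 to each $(s,a^*(s))$ and each $t_j$ with $j<J$, using failure probability $\delta/(SJ)$. For large $C_3$, each such pair is sampled more than $H(1+1/\eta)/\epsilon'^2$ times in each interval $[t_j,t_{j+1})$. Lemma 3(3) and monotonicity give
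$$V_{t_{j+1}}(s)\ge Q_{t_j}(s,a^*(s))-\epsilon'.$$
Hence $\|V^*-V_{t_J}\|_\infty\le\gamma^JH+H\epsilon'\le\epsilon$.

**Second part.** Let $k=K/2$, $L=(8K)^{1/\lambda}$ and $\xi=\min\{1,\eta\}/(8KL)$. For $a=1,\dots,K$, take $r(a)=a/K$ and $e^{\theta_1(a)}=\xi^a$.

Let $\tau_a$ be the time at which the $a$-th distinct action is sampled. It is finite by Theorem 3. Unsampled actions keep their logits, so the actions first appear in increasing order with probability at least $1-K\xi\ge7/8$. By Lemma 5, with probability at least $7/8$, we have $W_t\ge W_\tau/L$ for all $t\ge\tau$ and all $\tau\in\{1,\tau_2+1,\dots,\tau_k+1\}$. Work on both events.

Let $2\le a\le k+1$ and $t\le\tau_a$. The actions $a,\dots,K$ then have total probability at most $2L\xi\le1/(4K)$, so
$$\pi_t^\top r\le\frac{a-1}K+\frac1{4K}.\tag{8}$$
The first sample of $a$ therefore raises its logit by at least $w_a=\eta/(2K\pi_{\tau_a}(a))$, and $w_2\ge1$.

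For $2\le a\le k$ and $\tau_a<t\le\tau_{a+1}$, it follows that the actions above $a$ have total probability at most
$$2L\xi e^{-w_a}=\min\{1,\eta\}\,e^{-w_a}/(4K).$$
Thus $w_{a+1}\ge e^{w_a}$, and $e^{w_k}\ge\operatorname{tow}(k-1)=:n$.

Now consider the times $t\le n$ at which the actions above $k$ have total probability at most $1/(4Kn)$. By a union bound, the unconditional probability of sampling one of those actions at such a time is at most $1/(4K)$. So, with probability at least $1/2$, both earlier events hold and $\tau_{k+1}>n$. Then (8) gives $V^*-V_t=H(1-\pi_t^\top r)\ge H/4$ for all $t\le n$. ∎

## D Supporting Results

Part (1) of the next lemma is essentially the calculation in the proof of [9, Lemma 3].

**Lemma 3** (One update). *Suppose $(s_t,a_t)=(x,b)$. Put $p=\pi_t(b|x)$, $A=A_t(x,b)$, $e^\phi=W_{t+1}(x)/W_t(x)$ and $g=(1-e^{-\phi})A$.*

**(1)** *We have $g\ge pA^2/(p/\eta+|A|)$. If $A>0$, then $g\ge A^2/(1/\eta+A)$.*

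**(2)** *We have $V_{t+1}(s)-V_t(s)\ge d_s^{\pi_t}(x)\,g$ for all $s$, and $V_{t+1}(x)-V_t(x)\ge g$.*

**(3)** *For $0<\epsilon\le1$, at most $H(1+1/\eta)/\epsilon^2$ of the updates at a given state have advantage above $\epsilon$.*

*Proof.* We have $e^\phi=1-p+pe^{\eta A/p}$. If $A>0$, then $e^\phi\ge1+\eta A$, which gives both bounds in (1). If $A\le0$, put $y=\eta|A|/p$. Then
$$e^{-\phi}-1\ge1-e^\phi=p(1-e^{-y})\ge py/(1+y),$$
which gives (1).

Next, $\pi_{t+1}(\cdot|x)=e^{-\phi}\pi_t(\cdot|x)+(1-e^{-\phi})\mathbb 1_b$. By performance difference,
$$V_{t+1}(s)-V_t(s)=Hd_s^{\pi_{t+1}}(x)\,g.$$
Let $h=\mathbb E[\gamma^T]$, where $T\ge0$ is the hitting time of $x$ from $s$. It does not depend on the policy at $x$. For $\pi\in\{\pi_t,\pi_{t+1}\}$, we have $d_s^\pi(x)=h\,d_x^\pi(x)$ and $1/H\le d_x^\pi(x)\le1$. Hence $Hd_s^{\pi_{t+1}}(x)\ge h\ge d_s^{\pi_t}(x)$, and $h=1$ when $s=x$. This proves (2).

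Each update counted in (3) raises the value of its state by at least $\epsilon^2/(1+1/\eta)$, and that value lies in $[0,H]$. ∎

**Lemma 4** (State distributions). **(1)** *We have $d_\mu^\pi(x)\ge d_\mu^\pi(s)\,d_s^\pi(x)$.* **(2)** *If $\pi'\le\alpha\pi$ entrywise with $\alpha\ge1$, then $d_s^{\pi'}(x)\le(\alpha H)^Sd_s^\pi(x)$.*

*Proof.* For (1), let $T$ be the hitting time of $s$ from $\mu$. Counting only the visits to $x$ from time $T$ on gives $d_\mu^\pi(x)\ge\mathbb E[\gamma^T]\,d_s^\pi(x)$. Also $\mathbb E[\gamma^T]\ge d_\mu^\pi(s)$.

For (2), weight each edge by $\gamma$ times its transition probability under $\pi$. Then $Hd_s^\pi(x)$ is the total weight of the walks from $s$ to $x$. Let $Z^\pi$ be the total weight of the simple paths among them.

Every walk is a simple path with a closed walk inserted at each of its at most $S$ vertices. The closed walks at a vertex have total weight at most $H$. So $Z^\pi\le Hd_s^\pi(x)\le H^SZ^\pi$, and likewise for $\pi'$. Finally, $Z^{\pi'}\le\alpha^SZ^\pi$. ∎

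**Lemma 5** (The normalizer rarely drops). *Let $\lambda=1/(10(1+\eta H))$. For each $x$, the process $W_t(x)^{-\lambda}$ is a supermartingale. Hence, for every stopping time $\tau$ and $L\ge1$,*
$$\Pr\nolimits_\tau\big(W_t(x)<W_\tau(x)/L\text{ for some }t\ge\tau\big)\le L^{-\lambda}.$$

*Proof.* Condition on $\mathcal F_t$ and on $s_t=x$. Put $p_b=\pi_t(b|x)$ and $y_b=\eta A_t(x,b)$, so that $\sum_bp_by_b=0$ and $|y_b|\le\eta H$. Sampling $b$ multiplies $W_t(x)$ by $e^{\phi_b}=1+p_b(e^{y_b/p_b}-1)$.

By convexity, $p(e^{y/p}-1)$ is nonincreasing in $p$. Thus $\phi_b\ge y_b$ always, and $\phi_b\ge y_b+\log\cosh y_b$ when $p_b\le1/2$. Integrating $\tanh v\ge v/(1+v)$ over $[0,|y|]$ gives $\log\cosh y\ge y^2/(2+2|y|)$. Therefore
$$\phi_b\ge\psi_b:=y_b+5\lambda y_b^2\,\mathbb 1\{p_b\le1/2\},\qquad|\psi_b|\le\tfrac32|y_b|.$$

Let $\Sigma=\sum_{b:\,p_b\le1/2}p_by_b^2$. If some action $c$ has $p_c>1/2$, Cauchy–Schwarz gives $p_c^2y_c^2\le(1-p_c)\Sigma\le p_c\Sigma$. So $\sum_bp_by_b^2\le2\Sigma$ in all cases. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$,
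$$\sum_bp_be^{-\lambda\phi_b}\le\sum_bp_be^{-\lambda\psi_b}\le1-5\lambda^2\Sigma+\tfrac92\lambda^2\Sigma\le1.$$
Ville's inequality gives the last assertion. ∎
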